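\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{The order of the pushed-to-pulled transition without symmetry, for Green-function interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a $d$-dimensional mean-field gas in a smooth confining potential $V$, pushed by hard walls. The repulsion is the Green function of a symmetric L\'evy generator whose symbol is nondegenerate and obeys standard derivative bounds. This covers Yukawa, Coulomb and delta interactions, every Bernstein function of the Laplacian, and anisotropic kernels. Suppose that a smooth flow carries the boundary of the unconstrained droplet inwards. With no assumption of symmetry or of regularity of the droplet, we prove that the excess free energy is infinitely differentiable on the pushed side and that the order of the transition is exactly $2j+1$. Here $j\geq1$, possibly infinite, counts the derivatives of the unconstrained density along the flow that have finite energy. The order is three if the wall advances at positive speed along the whole boundary and $\Delta V>0$. The jump of the third derivative is given explicitly by the unconstrained density. For droplets with $C^1$ boundary, walls with any continuous depth profile obey a local cubic law.
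\end{abstract}

\section{Introduction}

The order of a phase transition is the order of the first derivative of the free energy that jumps. Gases of repelling particles squeezed by a hard wall are a natural source of transitions of order three, and this exponent has appeared in many models related to random matrices~\cite{DM06,MS14}. It is usually read off from an explicit solution. Here we determine the order when no such solution is available.

A large number of particles in $\R^d$, with pair repulsion $\Phi$ and trap $V$, is described by the functional
\begin{equation}
\EE[\eta]=\frac12\iint\Phi(x-y)\,\de\eta(x)\,\de\eta(y)+\int V\,\de\eta
\end{equation}
on probability measures. Let $\varrho$ be its minimiser and $K=\supp\varrho$ the \emph{droplet}. The \emph{excess free energy} of a compact container $W$ is
\[
F(W)=\inf\{\EE[\eta]:\ \supp\eta\subset W\}-\EE[\varrho].
\]
It vanishes in the \emph{pulled} phase $W\supset K$, and we ask how it grows in the \emph{pushed} phase. All our results concern this variational problem.

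Cunden, Facchi, Ligab\`o and Vivo~\cite{CFLV18}, extending their work on Coulomb gases~\cite{CFLV17}, considered $\mathrm D\Phi=\Omega_d\delta$, where $\mathrm D=-a^2\Delta+m^2$ and $\Omega_d$ is the area of the unit sphere. For a radial convex trap the droplet is a ball $\bar B_{R_\star}$, and they found
\begin{equation}\label{eq:CFLV}
F(\bar B_R)=\frac12\int_R^{R_\star}\frac{c(r)^2}{a^2r^{d-1}}\,\de r ,
\end{equation}
where $c(r)$ is the charge on a wall of radius $r$. This gives a third-order transition, with the pressure as order parameter. The proofs are in~\cite{CFLV19}, together with the one-cut log-gas on the line. The exponent three was also found for one-dimensional Riesz gases in a harmonic trap~\cite{K22}, and higher exponents occur at critical edges of the log-gas~\cite{MS14,AZ14}.

A flat wall touches a curved droplet at one point only, and the exponent then changes. It is $7/2$ for Ginibre and elliptic Ginibre ensembles~\cite{Byun,Bouali}. Li and Wang~\cite{LW} obtained $(d+5)/2$ for Riesz gases that fill a ball in an isotropic harmonic trap, by showing that each normal column costs the cube of its depth.

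In all these works the droplet is radial, one-dimensional or explicitly known, and the kernel is scale invariant or inverts a differential operator. Is any of this needed? And what decides the order in general? We answer both questions for the following class.

\begin{assumption}\label{ass}
$\Phi$ is the Green function, $\mathrm D\Phi=\Omega_d\delta$, of the Fourier multiplier $\mathrm D$ with symbol
\begin{equation}\label{eq:LK}
\psi(k)=m^2+k\cdot Qk+\int(1-\cos k\cdot y)\,J(\de y).
\end{equation}
Here $m\geq0$, $Q$ is a positive semidefinite matrix, and $J$ is a symmetric positive measure with $\int\min(1,|y|^2)\,\de J<\infty$. We require $\psi(k)\geq c\min(1,|k|^2)$ for some $c>0$. Outside some ball centred at the origin, $\psi$ is smooth and
\begin{equation}\label{eq:symbol}
|\nabla^n\psi(k)|\leq C_n|k|^{-n}\psi(k)\qquad(n\geq1).
\end{equation}
The trap $V$ is $C^\infty$ and confining, in the sense that $\EE$ has a minimiser $\varrho$ among compactly supported probability measures.
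\end{assumption}

The conditions on $\psi$ hold for $\psi(k)=\mathsf b(|k|^2)$, where $\mathsf b\not\equiv0$ is any Bernstein function, that is, $\mathsf b\geq0$ and $\mathsf b'$ is completely monotone~\cite{SSV}. Indeed $\mathsf b$ is concave, and its integral representation gives~\eqref{eq:LK} and $\lambda^n|\mathsf b^{(n)}(\lambda)|\leq n!\,\mathsf b(\lambda)$. Examples are:
\begin{itemize}
\item $a^2\lambda+m^2$, the Yukawa, Coulomb and delta interactions of~\cite{CFLV18};
\item $\lambda^\sigma$ with $0<\sigma\leq1$, the Riesz and logarithmic kernels of exponent $d-2\sigma$;
\item $\sqrt{\lambda+m^2}$, a Yukawa gas restricted to a hyperplane;
\item $\sqrt\lambda+r_0\lambda$, $\log(1+\lambda)$ and $1-\mathrm e^{-\lambda}$.
\end{itemize}
The class is closed under sums and invertible linear changes of variables, so it also contains anisotropic kernels.

A compactly supported distribution $\alpha$ has \emph{finite energy} if $\int|\hat\alpha|^2/(1+\psi)\,\de k<\infty$. Let $\omega_K$ be the probability measure on $K$ of least interaction energy. Let $\zeta=\Phi*\varrho+V-\mu$ be the effective potential, with the chemical potential $\mu$ fixed by $\int\zeta\,\de\varrho=0$.

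Let $X\in C_c^\infty(\R^d;\R^d)$ have flow $\phi_t$. We call $X$ \emph{inward} if $K_t=\phi_t(K)\subset K$ for $t\geq0$. It is \emph{strictly inward} if, for some $v>0$ and all small $t>0$, the closed $vt$-neighbourhood of $K_t$ also lies in $K$. Every Lipschitz droplet has such fields: patch together the axes of interior cones. Put $\Lambda_X\alpha=-\dv(X\alpha)$ and
\begin{align*}
j_X&=\sup\{j:\ \Lambda_X^i\varrho\text{ has finite energy for all }i\leq j\},\\
j_\star&=\sup\{j:\ \text{all derivatives of $\varrho$ of order at most $j$ have finite energy}\}.
\end{align*}
Finally, let $Z=X(x)\cdot\nabla_x+X(y)\cdot\nabla_y$, and let $E^{(n)}$ be the bilinear form with kernel $Z^n[\Phi(x-y)]$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $X$ be inward and $F(t)=F(K_t)$.
\begin{enumerate}
\item[(i)] $F$ vanishes for $t\leq0$ and is $C^\infty$ on $[0,\infty)$. Its first nonzero right derivative at $0$ has order exactly $2j_X+1$, and all of them vanish if $j_X=\infty$. Moreover $j_X\geq j_\star\geq1$, so $F\in C^2(\R)$.
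\item[(ii)] If $X$ is strictly inward, then $j_X=j_\star$. If in addition the matrix $\int\nabla^2V\,\de\omega_K$ is nonzero, for instance if $\Delta V>0$ on $K$, the transition is of order exactly three.
\item[(iii)] For $t\geq0$, with $\xi_s$ the minimiser in the container $K_s$,
\begin{equation}\label{eq:work}
F(t)=\int_0^t\Big[\tfrac12E^{(1)}(\xi_s,\xi_s)+\int X\cdot\nabla V\,\de\xi_s\Big]\de s .
\end{equation}
The jump $A(X)=F'''(0^+)$ is
\begin{align}
A(X)&=\lim_{t\downarrow0}\frac6{t^3}\int\zeta(\phi_{-t}x)\,\de\varrho(x)\label{eq:overlap}\\
&=3E^{(1)}(\Lambda_X\varrho,\Lambda_X\varrho)-E^{(3)}(\varrho,\varrho)-2\int(X\cdot\nabla)^3V\,\de\varrho.\label{eq:jump}
\end{align}
\end{enumerate}
\end{theorem}

Thus the order is always odd or infinite, and never less than three. The next result allows walls that do not come from a flow, and that may be absent along part of the boundary. We write $g_+=\max(g,0)$.

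\begin{theorem}\label{thm:local}
Under Assumption~\ref{ass}, let $K$ be the closure of a bounded $C^1$ open set, and let $\ell$ be the signed distance to $\partial K$, positive inside. There is a finite positive measure $\kappa$ on $\partial K$, depending only on $\Phi$ and $V$, with the following property. If $g\in C(\R^d)$ and the compact containers $W_t$ lie in a fixed ball and satisfy
\[
\{\ell\geq tg_+\}\subset W_t\subset\{\ell\geq tg\}\cup\{g\leq0\}
\]
for small $t>0$, then
\begin{equation}\label{eq:local}
F(W_t)=\frac{t^3}6\int_{\partial K}g_+^3\,\de\kappa+o(t^3).
\end{equation}
The measure $\kappa$ is nonzero if and only if $j_\star=1$.
\end{theorem}

For harmonic traps the geometric hypothesis of Theorem~\ref{thm:main}(ii) can be verified, although the droplet is in general not explicit.

\begin{corollary}\label{cor:harm}
Under Assumption~\ref{ass}, let $V$ be a positive definite quadratic form. (For $\psi=\mathsf b(|k|^2)$ every such $V$ is confining.) Then $K$ is a symmetric convex body, and the containers $\mathrm e^{-t}K$ give a transition of order exactly three.
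\end{corollary}

The mechanism is the following. If signed charges are allowed, the least energy on $K_t$ is a smooth and \emph{monotone} function of $t\in\R$. Its first nonzero derivative therefore has odd order. Translation invariance excludes order one. The maximum principle shows that for $t\geq0$ the signed minimiser is positive, so that this smooth function coincides with $F$ up to a constant.

Several tools are borrowed. Sweeping of charges in Dirichlet spaces goes back to Beurling and Deny~\cite{BD,FOT}, and it was used for constrained planar gases in~\cite{ASZ}. Semiconvexity is a standard property of obstacle problems~\cite{Silv}. Pulling a problem back to a fixed set is the usual method of shape calculus~\cite{HP}. Estimates for the forms $E^{(n)}$ are known, in much sharper form, for Riesz kernels~\cite{RS}. Transport arguments for the wall pressure also appear in~\cite{LW}. We prove the versions that we need. The proofs use no regularity theory for the free boundary.

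\section{Equilibrium measures with and without walls}\label{sec:eq}

We first make the energy precise. Choose an even $\chi\in C_c^\infty(\R^d)$ equal to $1$ near the closed ball of Assumption~\ref{ass}, and set $\Phi=\Phi_1+\Phi_2$, where
\[
\hat\Phi_1=\Omega_d\frac{1-\chi}{\psi},\qquad
\Phi_2(x)=C_0+\frac{\Omega_d}{(2\pi)^d}\int\chi(k)\,\frac{\cos k\cdot x-1}{\psi(k)}\,\de k .
\]
The function $\Phi_2$ is smooth. This defines the Green function up to an additive constant, which does not affect $F$.

Fix a large open ball $B$ containing the droplet, the containers and the supports of the vector fields in use. Put $w=1/(1+\psi)$, so that $c(1+|k|^2)^{-1}\leq w\leq1$. Let $\HH$ be the closure of the real test functions on $B$ in the norm $(\int w|\hat\alpha|^2)^{1/2}$. By mollification, $\HH$ contains every real distribution of finite energy with compact support in $B$. For compact $S\subset B$, let $\HH(S)$ be the subspace of elements supported in $S$.

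Pairing with a smooth function is continuous on $\HH$. In particular so is the \emph{mass} $\int\alpha=\pair1\alpha$. The form $E(\alpha,\beta)=\pair{\Phi*\alpha}{\beta}$ is bounded on $\HH$. If $\alpha$ is \emph{neutral}, that is, of mass zero, then
\begin{equation}\label{eq:fourier}
E(\alpha,\beta)=\frac{\Omega_d}{(2\pi)^d}\int\frac{\operatorname{Re}\big(\hat\alpha\,\overline{\hat\beta}\,\big)}{\psi}\,\de k .
\end{equation}
The numerator is smooth, even and zero at the origin, so it is $O(|k|^2)$ there, uniformly for $\alpha,\beta$ in bounded sets. By~\eqref{eq:fourier}, $E$ is coercive on neutral elements. We take $C_0$ so large that it is coercive on all of $\HH$, and write $\|\alpha\|^2=E(\alpha,\alpha)$. Then $\EE[\alpha]=\frac12\|\alpha\|^2+\pair V\alpha$. Measures of infinite energy are given the value $+\infty$.

When $\psi=\mathsf b(|k|^2)$ this is the ordinary double integral. Indeed $1/\mathsf b$ is the Laplace transform of a positive measure~\cite{SSV}. Hence $\Phi$ is, up to a smooth term, a positive mixture of Gaussians plus a nonnegative multiple of $\delta$, and Tonelli's theorem applies. The smooth term is $O(1+|x|)$, as is $\Phi_2$. If $V(x)/|x|\to\infty$, restricting a competitor of bounded energy to a fixed large ball and normalising it therefore does not increase $\EE$, as in~\cite[Ch.~I]{ST}. On a ball the minimum is attained by Hilbert projection. So every such $V$ is confining.

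The representation~\eqref{eq:LK} says that
\[
\DD(u)=\frac1{\Omega_d(2\pi)^d}\int\psi|\hat u|^2\,\de k
\]
is a Dirichlet form on $L^2(\R^d)$. We use the following standard consequences~\cite[Ch.~1]{FOT}, where $u,u'$ lie in its domain and $\lambda\geq0$:
\begin{equation}\label{eq:markov}
\begin{gathered}
\DD(u\wedge u')+\DD(u\vee u')\leq\DD(u)+\DD(u'),\qquad \DD(u\wedge\lambda)\leq\DD(u),\\
\DD\big((u-\lambda)_+\big)\leq\DD\big(u,(u-\lambda)_+\big).
\end{gathered}
\end{equation}

Suppose that $\HH(S)$ contains elements of mass one. Among them, let $\omega_S$ be the one of least norm, and let $\beta^S$ be the one closest to a given $\beta\in\HH$ of mass one.

\begin{lemma}\label{lem:sweep}
$\omega_S$ is a probability measure. If $\beta$ is a probability measure, so is $\beta^S$.
\end{lemma}

\begin{proof}
Neither object depends on the additive constant in $\Phi$. Assume first that $m>0$, and normalise $\hat\Phi=\Omega_d/\psi$. Then $\alpha\mapsto\Phi*\alpha$ is an isometry from the Hilbert space of tempered distributions with $\int|\hat\alpha|^2/\psi<\infty$ onto the domain of $\DD$.

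For an open set $O\subset B$, let $P_O$ be the orthogonal projection onto the closure of $C_c^\infty(O)$. Its kernel consists of the elements whose potential vanishes a.e.\ on $O$. So, if $u_0=\Phi*\gamma$, the potential of $P_O\gamma$ minimises $\DD$ among the functions equal to $u_0$ a.e.\ on $O$. Let $u$ minimise $\DD$ under the weaker constraint $u\geq u_0$ a.e.\ on $O$. Since nonnegative test functions can be added to $u$, it is the potential of a positive measure. Therefore $P_O\gamma\geq0$ as soon as $u=u_0$ on $O$. This happens in two cases.

First, let $\gamma=\beta$ be a probability measure. Then $\DD(u_0,z)\geq0$ for $z\geq0$, so $\DD(u\vee u_0)\geq\DD(u_0)$. By~\eqref{eq:markov}, $\DD(u\wedge u_0)\leq\DD(u)$, and uniqueness gives $u\leq u_0$. Second, let $u_0$ be a test function equal to $1$ on $B$. Then~\eqref{eq:markov} and uniqueness give $u=u\wedge1$.

As $O$ decreases to $S$, $P_O$ converges strongly to the projection $P$ onto $\HH(S)$. The first case gives $P\beta\geq0$. The second gives a positive $\eta\in\HH(S)$ with $\Phi*\eta\leq1$ a.e.\ and $E(\eta,\alpha)=\int\alpha$ for $\alpha\in\HH(S)$. Hence $\omega_S=\eta/\int\eta\geq0$. Also $\int P\beta=E(\eta,P\beta)=E(\eta,\beta)\leq1$, so
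\[
\beta^S=P\beta+\Big(1-\int P\beta\Big)\omega_S\geq0.
\]

If $m=0$, replace $\psi$ by $\psi+\epsilon$, which leaves the space $\HH$ unchanged. By~\eqref{eq:fourier}, the corresponding forms satisfy $|E_\epsilon(\alpha,\beta)-E(\alpha,\beta)|\leq o(1)\|\alpha\|\|\beta\|$ for neutral $\alpha$. To see this, use dominated convergence on $|k|\leq1$ and $\psi\geq c$ on $|k|\geq1$. The elements $\omega_S$ and $\beta^S$ are determined by the coercive linear equations $E(\alpha,\omega_S)=0$ and $E(\alpha,\beta^S-\beta)=0$, for neutral $\alpha\in\HH(S)$. They are therefore the limits in $\HH$ of their positive counterparts.
\end{proof}

We regard $\zeta$ also as the functional $E(\varrho,\cdot)+V-\mu$ on $\HH$. For every $\alpha$ of mass one,
\begin{equation}\label{eq:square}
\EE[\alpha]-\EE[\varrho]=\tfrac12\|\alpha-\varrho\|^2+\pair\zeta\alpha .
\end{equation}
Minimality of $\varrho$ along segments gives $\pair\zeta\alpha\geq0$ when $\alpha$ is a probability measure.

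\begin{lemma}\label{lem:free}
We have $\nabla\varrho\in\HH$ and $\varrho\in L^2$. The function $\zeta$ is continuous, nonnegative and zero on $K$. Moreover $\pair\zeta\alpha=0$ for all $\alpha\in\HH(K)$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:square} to the two translates $\varrho(\cdot\pm h)$, which have the same interaction energy as $\varrho$, and add. For small $h$ we get
\[
\tfrac12\|\varrho(\cdot+h)-\varrho\|^2\leq\int\big[V(x+h)+V(x-h)-2V(x)\big]\de\varrho(x)\leq C|h|^2 .
\]
By Fatou's lemma, $\int(1+|k|^2)w|\hat\varrho|^2<\infty$. Hence $\nabla\varrho\in\HH$ and $\varrho\in L^2$. It follows that $\zeta\in L^2_{\rm loc}$. Since $B$ is arbitrary, $\zeta\geq0$ a.e.\ in $\R^d$, and $\zeta=0$ a.e.\ on $\{\varrho>0\}$.

For $|h|\leq1$ write $\bar u_h=\frac12[u(\cdot+h)+u(\cdot-h)]$, and put
\[
y_h=\Phi*(\varrho-\bar\varrho_h)=(\zeta-\bar\zeta_h)+(\bar V_h-V).
\]
The multiplier $(1-\cos k\cdot h)/\psi$ is bounded. So $y_h\in L^2$ and $\mathrm Dy_h=\Omega_d(\varrho-\bar\varrho_h)\in L^2$. Let $\lambda_h=\max_K(\bar V_h-V)_+\leq C|h|^2$. The function $z=(y_h-\lambda_h)_+$ vanishes a.e.\ on $\{\varrho>0\}$. By~\eqref{eq:markov},
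\[
\DD(z)\leq\DD(y_h,z)=-\int\bar\varrho_h\,z\leq0 .
\]
Thus $z=0$, that is,
\begin{equation}\label{eq:semi}
y_h\leq\lambda_h\qquad\text{a.e. in }\R^d .
\end{equation}
Letting $h\to0$, we see that $\Phi*\varrho+C|x|^2$ has a nonnegative distributional Hessian. It is therefore convex, and $\zeta$ is continuous and zero on $K$.

By mollification, $\pair\zeta\eta=\int\zeta\,\de\eta=0$ for every probability measure $\eta\in\HH(K)$. Now let $\alpha\in\HH(K)$ have mass one. It is a limit of test functions $\alpha_n$ of mass one, and each $\alpha_n$ is an affine combination of two smooth probability densities. The map $\beta\mapsto\beta^K$ is affine and continuous, so $\alpha_n^K\to\alpha$. By Lemma~\ref{lem:sweep}, $\pair\zeta{\alpha_n^K}=0$. Hence $\pair\zeta\alpha=0$, and such elements span $\HH(K)$.
\end{proof}

\section{Moving walls}

In this section $X\in C_c^\infty(B;\R^d)$ is arbitrary. Let $T_t$ be the push-forward by $\phi_t$, and let $E_t(\alpha,\beta)=E(T_t\alpha,T_t\beta)$.

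\begin{lemma}\label{lem:transport}
The maps $T_t$ form a strongly continuous group on $\HH$. They preserve mass and send $\HH(S)$ onto $\HH(\phi_tS)$. The forms $E^{(n)}$ are bounded on $\HH$, and $t\mapsto E_t$ is $C^\infty$ in operator norm, with $n$th derivative $E^{(n)}$ at $0$. If $\Lambda_X^i\alpha\in\HH$ for $i\leq j$, then $t\mapsto T_t\alpha$ is $C^j$, with derivatives $T_t\Lambda_X^i\alpha$. Multiplication by a smooth function is bounded on $\HH$.
\end{lemma}

\begin{proof}
By~\eqref{eq:LK}, $\sqrt\psi$ is subadditive, so $w(k+p)\leq C(1+|p|^2)w(k)$. Multiplication by $\mathrm e^{\mathrm ip\cdot x}$ therefore has norm at most $C(1+|p|)$. Cutting off a smooth function outside $B$ and writing it as a Fourier integral proves the last assertion.

Consider the class of finite sums of kernels $a(x,y)\Psi(x-y)$, where $a$ is smooth and
\begin{equation}\label{eq:class}
|\nabla^n\hat\Psi(k)|\leq C_n(1+|k|)^{-n}w(k)\qquad(n\geq0).
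\end{equation}
Each such kernel defines a bounded form on $\HH$. This is clear for $a=1$, and it follows in general by cutting off $a$ and writing it as a Fourier integral. The class contains $\Phi_1(x-y)$ by~\eqref{eq:symbol}. It also contains every smooth kernel, as one sees by taking $\Psi$ Gaussian.

The class is stable under $Z$. Indeed, write $X_i(x)-X_i(y)=\sum_la_{il}(x,y)(x_l-y_l)$ with $a_{il}$ smooth. Then
\[
Z\big[a\,\Psi(x-y)\big]=(Za)\,\Psi(x-y)+\sum_{i,l}a\,a_{il}\,(z_l\partial_i\Psi)(x-y),
\]
and the Fourier transform $-\partial_{k_l}(k_i\hat\Psi)$ of $z_l\partial_i\Psi(z)$ again satisfies~\eqref{eq:class}. Hence all the forms $E^{(n)}$ are bounded.

For test functions, $\partial_t^nE_t(\alpha,\beta)=E^{(n)}(T_t\alpha,T_t\beta)$. The case $n=1$ and Gronwall's lemma give $\|T_t\alpha\|\leq\mathrm e^{C|t|}\|\alpha\|$. So $T_t$ extends to a strongly continuous group on $\HH$, which acts as the push-forward of distributions. All derivatives of $E_t$ are then locally bounded in operator norm, and Taylor's formula gives smoothness in that norm. Finally, $T_t\alpha-\alpha=\int_0^tT_s\Lambda_X\alpha\,\de s$ holds in distributions. It holds in $\HH$ when $\Lambda_X\alpha\in\HH$, and we iterate.
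\end{proof}

Now allow signed charges. If $\HH(S)$ contains an element of mass one, define
\[
I(t,q)=\min\Big\{\EE[\alpha]:\ \alpha\in\HH(\phi_tS),\ \int\alpha=q\Big\}.
\]

\begin{lemma}\label{lem:smooth}
$I$ is $C^\infty$ on $\R^2$. It is a quadratic polynomial in $q$, with leading coefficient $\frac12\|\omega_{\phi_tS}\|^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:transport}, $I(t,q)$ is the minimum of $\frac12E_t(\alpha,\alpha)+\pair{V\circ\phi_t}\alpha$ over the elements of mass $q$ in the fixed space $\HH(S)$. The coefficients are smooth in $t$ in operator norm, and $E_t$ is coercive. The minimiser is found by inverting a smooth family of invertible operators on the neutral subspace. So it is smooth in $t$ and affine in $q$. Its linear part in $q$ is $q\,T_{-t}\omega_{\phi_tS}$.
\end{proof}

We write $\varrho_t=T_t\varrho$ and $\zeta_t=\zeta\circ\phi_{-t}$. Since $E(\varrho,T_{-t}\alpha)=E_{-t}(\varrho_t,\alpha)$, we have
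\begin{equation}\label{eq:zetat}
\zeta_t=E_{-t}(\varrho_t,\cdot)+V\circ\phi_{-t}-\mu\qquad\text{in }\HH^*.
\end{equation}
By Lemma~\ref{lem:free}, $\zeta_t$ annihilates $\HH(\phi_tK)$.

\section{Order of the transition}

We prove parts (i) and (ii) of Theorem~\ref{thm:main}. Let $X$ be inward, take $S=K$, and write $I(t)=I(t,1)$.

\paragraph{Smoothness and parity.} The sets $K_t$ decrease with $t$ on the whole real line. So $F(t)=0$ for $t\leq0$, and $I$ is nondecreasing on $\R$. For $t\geq0$, Lemma~\ref{lem:free} removes the last term of~\eqref{eq:square} on $\HH(K_t)$. The signed minimiser is therefore $\xi_t=\varrho^{K_t}$, and it is a probability measure by Lemma~\ref{lem:sweep}. Hence
\begin{equation}\label{eq:FI}
F(t)=I(t)-I(0)=\tfrac12\|\varrho-\xi_t\|^2\qquad(t\geq0).
\end{equation}
By Lemma~\ref{lem:smooth}, $F$ is $C^\infty$ on $[0,\infty)$. Let $n\leq\infty$ be the order of the first nonzero derivative of $I$ at $0$. Since $I'\geq0$ on \emph{both} sides of $0$, $n$ is odd if it is finite.

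\paragraph{Lower bound on the order.} Lemmas~\ref{lem:free} and~\ref{lem:transport} give $j_X\geq j_\star\geq1$. Let $1\leq j\leq j_X$ be finite. Expanding $s\mapsto\varrho_s$ around $s=t$ gives
\[
\varrho=\sum_{i<j}\frac{(-t)^i}{i!}\,T_t\Lambda_X^i\varrho+O(t^j)\qquad\text{in }\HH .
\]
The sum lies in $\HH(K_t)$ and has mass one. By~\eqref{eq:FI}, $F(t)=O(t^{2j})$, so $n\geq2j$. By parity, $n\geq2j+1$. Hence $n\geq2j_X+1$.

\paragraph{Upper bound on the order.} This rests on a converse statement.

\begin{lemma}\label{lem:converse}
Let $Y\in C_c^\infty(B;\R^d)$ have flow $\phi^Y_s$. Suppose that, for some $v>0$ and all small $t>0$, we have $\phi_s^Y(K_t)\subset K$ whenever $|s|\leq vt$. If $F(t)=O(t^{2j})$, then $\Lambda_Y^i\varrho\in\HH$ for all $i\leq j$.
\end{lemma}

\begin{proof}
In this proof $T_s$, $E_s$, $\varrho_s$ and $\zeta_s$ refer to the flow of $Y$. By induction on $j$ we may assume that $s\mapsto\varrho_s$ is $C^{j-1}$. Let $\nu$ and $\theta$ be the $j$th forward differences of $\varrho_s$ and $\zeta_s$ at $s=0$, with step $\epsilon>0$. Thus $\nu=(T_\epsilon-1)^j\varrho$.

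Apply the discrete Leibniz rule to~\eqref{eq:zetat}. The term in which no difference falls on $E_{-s}$ is $E(\nu,\cdot)$. A term with $i\geq1$ differences on $E_{-s}$ and $j-i$ on $\varrho_s$ is $O(\epsilon^i)\,O(\epsilon^{j-i})$. The trap contributes $O(\epsilon^j)$. So
\[
\theta=E(\nu,\cdot)+O(\epsilon^j)\qquad\text{in }\HH^*.
\]
Take $t=j\epsilon/v$. For $0\leq i,l\leq j$, the measure $T_{(i-l)\epsilon}\xi_t$ is supported in $K$. Hence $\pair{\zeta_{l\epsilon}}{T_{i\epsilon}\xi_t}=0$, and~\eqref{eq:FI} gives
\[
\pair\theta\nu=\pair\theta{(T_\epsilon-1)^j(\varrho-\xi_t)}\leq C\big(\|\nu\|+\epsilon^j\big)\epsilon^j .
\]
The left side is $\|\nu\|^2+O(\epsilon^j\|\nu\|)$, so $\|\nu\|\leq C\epsilon^j$. The family $\epsilon^{-j}\nu$ is thus bounded in $\HH$, and it converges to $\Lambda_Y^j\varrho$ in distributions. By weak compactness, $\Lambda_Y^j\varrho\in\HH$.
\end{proof}

The lemma applies to $Y=X$ with $v=1$. It shows that $n\geq2j+1$ implies $j\leq j_X$. Hence $n=2j_X+1$, which proves (i).

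\paragraph{Strictly inward fields.} If $X$ is strictly inward, the lemma also applies when $Y$ equals a coordinate vector near $K$. So $\partial_l^j\varrho\in\HH$ for all $l$ and all finite $j\leq j_X$. Then $\int(1+|k|^{2j})w|\hat\varrho|^2<\infty$, and therefore $j_X=j_\star$.

Suppose now that $j_\star\geq2$. Then $\partial_i\partial_l\varrho$ is a neutral element of $\HH(K)$, so $E(\partial_i\partial_l\varrho,\omega_K)=0$. On the other hand, if $\alpha$ is a test function supported in $K$, Lemma~\ref{lem:free} gives
\[
E(\partial_i\partial_l\varrho,\alpha)=E(\varrho,\partial_i\partial_l\alpha)=-\pair{\partial_i\partial_lV}\alpha .
\]
Such test functions are dense in $\HH(K)$: apply $T_t$ with $t$ small, and mollify at a scale below $vt$. So the identity holds for $\alpha=\omega_K$, and $\int\nabla^2V\,\de\omega_K=0$. If this matrix is nonzero, then $j_\star=1$. When $\Delta V>0$ on $K$ its trace is positive, because $\omega_K$ is a probability measure. This proves (ii).

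\section{Amplitude and order parameter}\label{sec:amp}

We prove part (iii). For $t\geq0$, the smooth function $s\mapsto\EE[T_s\xi_t]-I(t+s)$ is nonnegative and vanishes at $s=0$. Its derivative vanishes there, which gives~\eqref{eq:work}. The integrand of~\eqref{eq:work} is the generalised force exerted by the gas on the wall. It plays the role of the pressure of~\cite{CFLV18}: it is zero in the pulled phase and equals $\frac12A(X)t^2+O(t^3)$ in the pushed phase.

To compute $A=A(X)$, note that $\varrho_t$ is $C^1$ in $\HH$. By~\eqref{eq:zetat}, $\zeta_t$ is $C^1$ in $\HH^*$. With dots denoting $t$-derivatives, define for $t>0$
\[
\nu=\varrho-\varrho_t+t\dot\varrho_t,\qquad\theta=\zeta-\zeta_t+t\dot\zeta_t,\qquad G(t)=\pair{\zeta_t}\varrho .
\]
The element $\varrho-\nu$ lies in $\HH(K_t)$ and has mass one. The functionals $\zeta_s$ with $s\leq t$ annihilate $\HH(K_t)$, and hence so does $\theta$. Put $R_t=E_{-t}-E$ and $V_t=V\circ\phi_{-t}$. Since $R_t$ is smooth and $R_0=0$, equation~\eqref{eq:zetat} gives
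\begin{equation}\label{eq:dual}
\theta-E(\nu,\cdot)=(t\dot R_t-R_t)(\varrho_t,\cdot)+tR_t(\dot\varrho_t,\cdot)+(V-V_t+t\dot V_t)=O(t^2)
\end{equation}
in $\HH^*$.

Write $\nu=(\varrho-\xi_t)+\alpha$. Then $\alpha$ is a neutral element of $\HH(K_t)$, so it is orthogonal to $\varrho-\xi_t$. By~\eqref{eq:dual}, $\|\alpha\|^2=E(\nu,\alpha)=O(t^2\|\alpha\|)$. Hence
\begin{equation}\label{eq:nu}
\|\nu\|^2=2F(t)+O(t^4)=\tfrac13At^3+O(t^4).
\end{equation}
Using~\eqref{eq:dual} once more,
\begin{equation}\label{eq:thetarho}
tG'(t)-G(t)=\pair\theta\varrho=\pair\theta\nu=\tfrac13At^3+O(t^{7/2}).
\end{equation}
The function $G$ is $C^1$ and vanishes for $t\leq0$, so $G(t)/t\to0$ as $t\downarrow0$. Integrating $(G/t)'$ gives $G(t)=\frac16At^3+O(t^{7/2})$, which is~\eqref{eq:overlap}.

Finally, let $\Theta(t)=\EE[\varrho_t]$. It is smooth, with a minimum at $0$. For $t>0$, equation~\eqref{eq:square} gives
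\[
\Theta(t)-\Theta(0)=\tfrac12\|\varrho_t-\varrho\|^2,\qquad
\Theta(-t)-\Theta(0)=\tfrac12E_{-t}(\varrho_t-\varrho,\varrho_t-\varrho)+G(t).
\]
Subtracting, and using $\varrho_t-\varrho=t\Lambda_X\varrho+o(t)$, we obtain
\[
G(t)=\Big[\tfrac12E^{(1)}(\Lambda_X\varrho,\Lambda_X\varrho)-\tfrac13\Theta'''(0)\Big]t^3+o(t^3).
\]
Since $\Theta'''(0)=\frac12E^{(3)}(\varrho,\varrho)+\int(X\cdot\nabla)^3V\,\de\varrho$, this is~\eqref{eq:jump}. Theorem~\ref{thm:main} is proved.\qed

\section{Walls of arbitrary shape}

We prove Theorem~\ref{thm:local}. Let $\nn$ be the inner unit normal. Since $\partial K$ is $C^1$, we have $\ell(x)=(x-p)\cdot\nn(p)+o(|x-p|)$ uniformly in $p\in\partial K$. So for any smooth field $X$, uniformly for $x$ within $O(t)$ of a point $p\in\partial K$,
\begin{equation}\label{eq:dist}
\ell(\phi_{\pm t}x)=\ell(x)\pm tX(p)\cdot\nn(p)+o(t).
\end{equation}
Fix a smooth compactly supported field $X_0$ with $X_0\cdot\nn>0$ on $\partial K$, and denote its flow by $\phi^0_s$. By~\eqref{eq:dist} it is strictly inward. For smooth $f\geq0$, the field $fX_0$ is inward, since it only reparametrises the orbits of $X_0$.

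\paragraph{The boundary measure.} For large $L$, define a positive measure on $K$ by
\[
\de\kappa_L(x)=\frac6L\Big(\int_{\mathrm e^{-2L}}^{\mathrm e^{-L}}\zeta(\phi^0_{-s}x)\,\frac{\de s}{s^4}\Big)\de\varrho(x).
\]
By~\eqref{eq:overlap}, its mass tends to $A(X_0)$. It is supported within $O(\mathrm e^{-L})$ of $\partial K$. Along a subsequence, $\kappa_L$ therefore converges weakly to a measure $\kappa_0$ on $\partial K$. We claim that
\begin{equation}\label{eq:cubic}
A(fX_0)=\int f^3\,\de\kappa_0\qquad\text{for all smooth }f\geq0 .
\end{equation}

By~\eqref{eq:jump}, $A((f+\epsilon)X_0)$ is a polynomial in $\epsilon\geq0$, so we may assume $f>0$. Let $\phi_t$ be the flow of $fX_0$. By~\eqref{eq:overlap},
\[
A(fX_0)=\lim_{L\to\infty}\frac6L\int\Big(\int_{\mathrm e^{-2L}}^{\mathrm e^{-L}}\zeta(\phi_{-t}x)\,\frac{\de t}{t^4}\Big)\de\varrho(x).
\]
We have $\phi_{-t}x=\phi^0_{-s}x$, where $s=s(t,x)$ satisfies $s(0,x)=0$ and $\partial_ts=f(x)(1+O(t))$ uniformly on $K$. Hence $t^{-4}\de t=f(x)^3(1+O(t))\,s^{-4}\de s$.

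The range of $s$ differs from $[\mathrm e^{-2L},\mathrm e^{-L}]$ only inside two intervals $[s_0/C,Cs_0]$, where $s_0\in\{\mathrm e^{-2L},\mathrm e^{-L}\}$ and $C$ is independent of $x$ and $L$. These intervals contribute $O(1/L)$, because the integrand is nonnegative and $\int\zeta(\phi^0_{-s}x)\,\de\varrho=O(s^3)$. So $A(fX_0)=\lim\int f^3\,\de\kappa_L$, which proves~\eqref{eq:cubic}.

Set $\de\kappa=(X_0\cdot\nn)^{-3}\de\kappa_0$. By Theorem~\ref{thm:main}, $\kappa\neq0$ exactly when $j_\star=1$.

\paragraph{Upper bound.} Given $\epsilon>0$, choose a smooth $f>0$ such that $X=fX_0$ satisfies $g_+<X\cdot\nn<g_++\epsilon$ on $\partial K$. By~\eqref{eq:dist}, $K_t\subset\{\ell\geq tg_+\}\subset W_t$ for small $t$. Therefore
\[
\limsup_{t\downarrow0}\frac{6F(W_t)}{t^3}\leq A(X)\leq\int(g_++\epsilon)^3\,\de\kappa .
\]

\paragraph{Lower bound.} Choose a smooth $f\geq0$ with compact support in $\{g>0\}$, such that $X=fX_0$ satisfies
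\[
X\cdot\nn<g\ \text{ on }\partial K\cap\supp f,\qquad X\cdot\nn\geq g_+-\epsilon\ \text{ on }\partial K .
\]
A point $x\in W_t\cap\supp f$ has $\ell(x)\geq tg(x)$. By~\eqref{eq:dist} and compactness, $\ell(\phi_{-t}x)>0$ for all small $t$, uniformly in $x$. Thus $W_t\cap\supp f$ lies in the interior of $K_t$.

The functional $\theta$ of Section~\ref{sec:amp} vanishes as a distribution in the interior of $K_t$. It also vanishes outside $\supp f$, where the flow is the identity. So it vanishes on a neighbourhood of $W_t$, and by mollification it annihilates $\HH(W_t)$. For any probability measure $\eta\in\HH(W_t)$, equations~\eqref{eq:dual} and~\eqref{eq:thetarho} give
\[
\tfrac13A(X)t^3+O(t^{7/2})=\pair\theta{\varrho-\eta}\leq\big(\|\nu\|+Ct^2\big)\|\varrho-\eta\| .
\]
If $A(X)>0$, then~\eqref{eq:nu} yields $\|\varrho-\eta\|^2\geq\frac13A(X)t^3+o(t^3)$, uniformly in $\eta$. If $A(X)=0$ this is trivial. Since $\pair\zeta\eta\geq0$, equation~\eqref{eq:square} now gives
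\[
\liminf_{t\downarrow0}\frac{6F(W_t)}{t^3}\geq A(X)\geq\int(g_+-\epsilon)_+^3\,\de\kappa .
\]
Letting $\epsilon\to0$ proves~\eqref{eq:local}, and this formula determines $\kappa$ uniquely.\qed

\medskip
When the edge profiles are known, $\kappa$ is explicit. Suppose that $\varrho\sim p\,\ell^{1-\sigma}$ inside and $\zeta\sim z\,|\ell|^{1+\sigma}$ outside, uniformly along $\partial K$, with $p$ and $z$ continuous and $0\leq\sigma\leq1$. Then~\eqref{eq:overlap} reduces to a Beta integral, and
\[
\de\kappa=\Gamma(2-\sigma)\,\Gamma(2+\sigma)\,p\,z\,\de S .
\]
Theorem~\ref{thm:local} allows the gaps of a disconnected droplet to stay accessible. It thus gives the cubic law for a multi-cut log-gas with square-root edges, pushed at its outer edges.

\section{Harmonic and radial traps}

\begin{proof}[Proof of Corollary~\ref{cor:harm}]
For quadratic $V$ we have $\bar V_h-V=V(h)=\lambda_h$. So~\eqref{eq:semi} says that $\zeta\leq\bar\zeta_h$, and $\zeta$ is convex. The set $K'=\{\zeta=0\}$ is closed and convex. It contains $K$, and it has nonempty interior because $\varrho\in L^2$.

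On the set where $x\pm h\in K'$, the function $y_h$ equals its upper bound $V(h)$. The semigroup $\mathrm e^{-s\mathrm D}$ acts by convolution with positive measures of mass at most one. Hence $y_h-\mathrm e^{-s\mathrm D}y_h\geq0$ a.e.\ on this set. Dividing by $s$ and letting $s\to0$ in $L^2$ gives $\varrho\geq\bar\varrho_h$ there. So $\varrho$ is concave in the interior of $K'$. Being nonnegative and not identically zero, it is positive there. Therefore $K=K'$.

By uniqueness of the minimiser, $K=-K$, so the origin is an interior point. A field equal to $-x$ near $K$ is then strictly inward, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

If moreover $\Phi$ is homogeneous of degree $-s$, or logarithmic with $s=0$, the jump is elementary. With $U=\int V\de\varrho$, scaling and $\Theta'(0)=0$ give $\Theta'(t)=2U(\mathrm e^{st}-\mathrm e^{-2t})$. Also $E^{(1)}(\Lambda_X\varrho,\Lambda_X\varrho)=s\,\Theta''(0)$. So~\eqref{eq:jump} becomes
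\[
A=2(s+2)(s+4)\int V\,\de\varrho ,
\]
whatever the anisotropy of the trap or of the kernel. For $\Phi=-\log|x|$ we have $U=1/4$, so $F\sim\frac23t^3$. This agrees with the exact formulae for the GUE and Ginibre ensembles~\cite{DM06,CFLV19}.

We finish by showing how the square in~\eqref{eq:CFLV} arises from the same argument.

\begin{proposition}
Under Assumption~\ref{ass}, let $\psi$ and $V$ be radial, and suppose that $K=\bar B_{R_\star}$. For $0<r\leq R_\star$ there is a unique $u_r\in\HH(\bar B_r)$ such that $\nabla u_r\in\HH$ and $\Phi*u_r+V$ is constant in $B_r$. With $M(r)=\int u_r$ and $e(r)=\|\omega_{\bar B_r}\|^2$,
\begin{equation}\label{eq:radial}
F(\bar B_R)=\frac12\int_R^{R_\star}\big(1-M(r)\big)^2\,|e'(r)|\,\de r\qquad(0<R\leq R_\star).
\end{equation}
\end{proposition}

\begin{proof}
Consider the space of $u\in\HH(\bar B_r)$ with $\nabla u\in\HH$. By dilation and mollification, $C_c^\infty(B_r)$ is dense in it, and also in $\HH(\bar B_r)$. On this space
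\[
\sum_i\|\partial_iu\|^2\geq c\int\min(1,|k|^2)|\hat u|^2\geq c'\|u\|^2_{L^2},
\]
because the supports are bounded. The Lax--Milgram lemma gives a unique $u_r$ with $\sum_iE(\partial_iu_r,\partial_iz)=\pair{\Delta V}z$ for all $z$ in the space. This equation says that $\Phi*u_r+V$ is harmonic in $B_r$. By uniqueness it is radial, hence constant. So $u_r$ is the signed minimiser of mass $M(r)$ on $\bar B_r$.

Apply Lemma~\ref{lem:smooth} to $S=\bar B_r$, with $X=-x$ near $S$. For small $t\geq0$,
\[
0\leq I(t,M(r))-I(0,M(r))\leq\tfrac12\|T_tu_r-u_r\|^2=O(t^2).
\]
Thus $q\mapsto\partial_tI(0,q)$ is a nonnegative polynomial of degree at most two that vanishes at $q=M(r)$. Its coefficient of $q^2$ is $\frac12r|e'(r)|$, so it equals $\frac12r|e'(r)|(q-M(r))^2$. Put $q=1$, use~\eqref{eq:FI}, and integrate in $r$.
\end{proof}

For the Yukawa kernel $\Phi=\varphi(|x|)$ with $a,m>0$, put $y=-\varphi'/\varphi$. The potential of $\omega_{\bar B_r}$ is $e(r)$ inside the ball and $e(r)\varphi(|x|)/\varphi(r)$ outside. Applying $\mathrm D$ shows that $\omega_{\bar B_r}$ has surface charge $c_0=a^2r^{d-1}ye$, and that $1/e=m^2r^d/d+a^2r^{d-1}y$. The identity $(r^{d-1}y)'=r^{d-1}(y^2-m^2/a^2)$ then gives $|e'|=c_0^2/(a^2r^{d-1})$. The constrained minimiser is $u_r+(1-M)\omega_{\bar B_r}$ with $u_r\in L^2$, so its surface charge is $c=(1-M)c_0$. Hence~\eqref{eq:radial} reduces to~\eqref{eq:CFLV}.

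\section{Conclusions}

For the interactions and traps of Assumption~\ref{ass}, and walls carried inwards by a smooth flow, the order of the pushed-to-pulled transition is $2j_X+1$. The number three has two sources. The energy of signed charges is smooth and monotone in the position of the wall, which makes the order odd. The gradient of the unconstrained density has finite energy, which excludes order one. Radial symmetry, scale invariance and regularity of the free boundary play no part.

Some questions are not settled here. We assume $V\in C^\infty$, whereas the explicit radial solution of~\cite{CFLV19} needs only $C^3$. The law~\eqref{eq:local} concerns a fixed depth profile, so it does not give the exponent for a wall that touches the droplet at a single point. It would be interesting to extend the exponent $(d+5)/2$ of~\cite{Byun,Bouali,LW} to all the kernels considered here. Kernels whose symbol is not of the form~\eqref{eq:LK}, and corrections due to a finite number of particles, also lie outside our results.

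\end{document}
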